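\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bin}{\operatorname{Bin}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Limit Laws of the DNA Coverage Depth Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of reads needed to retrieve data stored in DNA is random, and its distribution depends on the code. We determine which shapes this distribution can take in the limit, for linear codes with noiseless, uniformly random reads. For the recovery of all the data, the nonconstant limits on a diverging scale are exactly the convex nondecreasing functions of one Gaussian variable. Each of them occurs over every finite field and at every rate in $(0,1)$, if repeated columns are allowed. For every $[n,k]$ code, the recovery time is within Kolmogorov distance $O(\sqrt n/k)$ of such a law, and this order is optimal. When the variance diverges, vanishing skewness alone implies asymptotic normality. Random access obeys no such restriction: over every finite field, every law on the real line is a limit law for recovery balanced codes of vanishing rate, although all their strands have expected retrieval time exactly $k$.
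\end{abstract}

\section{Introduction}

A DNA storage system keeps its encoded strands in an unordered pool, from which a sequencer samples at random. The cost of retrieval is the number of samples taken before decoding becomes possible. In the model of~\cite{BSGY}, $k$ information strands are encoded into $n$ strands by a rank $k$ matrix $G\in\F_q^{k\times n}$, and each read returns a uniformly random column of $G$. Two random variables arise. The \emph{full recovery time} $\tau(G)$ is the number of reads needed to span $\F_q^k$. The \emph{random access time} $\tau_i(G)$ is the number needed to span the standard basis vector $e_i$.

Most work on these variables concerns their expectations; see~\cite{BRY,Gross,Kong} for full recovery and~\cite{BEG,GBRY,HBY,WY} for random access. Bodur, Lia, L\'opez, Ludhani, Ravagnani and Seccia~\cite{Bodur} turned to the whole distribution. They expressed the moments and the mass function of $\tau_i(G)$ through counts of recovery sets, and used them to separate MDS, Hamming and simplex codes. These codes are \emph{recovery balanced}~\cite{GBRY}: every encoded strand takes $k$ reads on average, so the expectation cannot tell them apart. Their work raises the inverse question. Which distributions can a code produce? How much freedom remains among recovery balanced codes? Can a few moments determine the shape of the distribution?

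For full recovery, the classical examples come from coupon collecting. The identity code has a Gumbel limit~\cite{ER}, and MDS codes of fixed rate in $(0,1)$ have a Gaussian limit~\cite{BB}. For general codes, the closest earlier results come from the theory of log-concave and Lorentzian polynomials~\cite{AOV,BH}. In particular, Kova\v{c}evi\'c~\cite[Section~5]{Kov} shows that the probability that $r$ samples reach a given rank has a concave $r$-th root in the sampling distribution. Such results lead to log-concavity of the distribution function, a property shared by many laws that we will exclude. In the opposite direction, Ahlberg and Steif~\cite{AS} proved that every nondegenerate law describes the threshold window of some sequence of monotone Boolean functions. Their functions are not required to come from codes.

This paper classifies the limit laws of both variables, and is organized as follows. In Section~\ref{sec:full}, we prove that the nonconstant limits of $(\tau(G)-b)/a$ with $a\to\infty$ are exactly the laws of $f(Z)$, where $Z$ is standard Gaussian and $f$ is convex, nondecreasing and nonconstant. The restriction holds with no assumption on the field, the rate or the structure of the codes. Conversely, allowing repeated columns, we realize each of these laws over any prescribed field and at any prescribed rate in $(0,1)$, with the same first-order read cost as MDS codes.

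In Section~\ref{sec:finite}, we show that for every single code the law of $\tau(G)$ is within Kolmogorov distance $O(\sqrt n/k)$ of this class, and that MDS codes attain this order. We also prove a central limit theorem whose only hypotheses are that the variance diverges and the skewness tends to zero.

Finally, in Section~\ref{sec:access}, we return to the setting of~\cite{Bodur}. Over any finite field, we construct recovery balanced codes of vanishing rate in which all the $\tau_i(G)$ have the same distribution and, after normalization, converge to an arbitrary prescribed law. For bounded laws, all moments converge as well.

\section{Limit laws of the full recovery time}\label{sec:full}

In this section, we classify the limits of $\tau(G)$. Throughout the paper, a generator matrix is a matrix $G\in\F_q^{k\times n}$ of rank $k\ge1$. Its columns $G^1,\dots,G^n$ need not be distinct, and are drawn independently and uniformly. We write $Z$ for a standard Gaussian variable, $\Phi$ and $\varphi$ for its distribution function and density, and $\Rightarrow$ for convergence in distribution.

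A random variable is a \emph{convex Gaussian image} if it has the law of $f(Z)$ for some convex, nondecreasing, nonconstant $f:\R\to\R$. Such a law has at most one atom. We will use the following criterion. Let $F$ be a distribution function and $x_0=\inf\{x:F(x)>0\}$. If $F<1$ everywhere and $\Phi^{-1}\circ F$ is concave on $(x_0,\infty)$, then $F$ is the distribution function of a convex Gaussian image. Indeed, $\Phi^{-1}\circ F$ tends to infinity, so it is strictly increasing, and we take for $f$ its inverse, extended to the left by the constant $x_0$ if necessary.

\begin{theorem}[Limit laws of full recovery]\label{thm:full}
Let $X$ be a nonconstant real random variable.
\begin{enumerate}
\item Let $G_\nu$ be generator matrices of any sizes over any finite fields. If $a_\nu\to\infty$ and $(\tau(G_\nu)-b_\nu)/a_\nu\Rightarrow X$, then $X$ is a convex Gaussian image.
\item If $X$ is a convex Gaussian image, then for every prime power $q$ and every $R\in(0,1)$ there are generator matrices $G_\nu\in\F_q^{k_\nu\times n_\nu}$ with $k_\nu/n_\nu\to R$, and numbers $a_\nu\to\infty$ with $a_\nu=o(n_\nu)$, such that
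\[
\frac{\tau(G_\nu)-n_\nu\log\frac1{1-R}}{a_\nu}\Rightarrow X.
\]
\end{enumerate}
\end{theorem}

The centering in Part 2 is asymptotic to $\sum_{j<k}n/(n-j)$. This is the expectation for an MDS code, and a lower bound for the expectation of every $[n,k]$ code~\cite{BSGY}.

\subsection{Reads that may fail}

To prove Part 1, we vary the number of reads continuously by letting some of them fail. Let $\Lambda=\{\lambda\in\R_{\ge0}^n:\sum_j\lambda_j\le1\}$. Suppose that a read returns $G^j$ with probability $\lambda_j$, and nothing with the remaining probability. Let $P_{G,r}(\lambda)$ be the probability that $r$ independent reads span $\F_q^k$. Put
\[
B_{r,k}(p)=\PP[\Bin(r,p)\ge k],
\]
which is the distribution function of the Beta law with parameters $k$ and $r-k+1$. We need the following auxiliary result.

\begin{proposition}\label{prop:concave}
For $r>k$, the function $u_{G,r}=B_{r,k}^{-1}\circ P_{G,r}$ is concave on $\Lambda$.
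\end{proposition}

The statement is modeled on Ehrhard's Gaussian inequality~\cite{Ehr}. Its proof combines induction over quotients, as in~\cite{BH}, with a maximum principle in the spirit of~\cite{Bor}. We prepare it with two lemmas. Fix $r>k\ge2$ and write
\[
m=r-k,\quad B=B_{r,k},\quad B_0=B_{r-1,k},\quad B_1=B_{r-1,k-1},\quad W_z=zB_1+(1-z)B_0.
\]
The function $S(p,z)=B_1^{-1}(W_z(p))$ is smooth on the open set where $0<p<1$ and $0<W_z(p)<1$. There its partial derivative $S_z$ is positive, because $B_1>B_0$.

\begin{lemma}\label{lem:scalar}
At all points of this set with $z\ge0$, we have $S_{pp}\ge0$.
\end{lemma}

\begin{proof}
Since $S(p,1)=p$, assume $z\ne1$. Up to the same positive constant factor,
\[
B_1'(p)=(k-1)p^{k-2}(1-p)^m,\qquad W_z'(p)=p^{k-2}(1-p)^{m-1}L(p),
\]
where $L(p)=(k-1)z(1-p)+m(1-z)p$. If $z<1$, put $\bar p=1$. If $z>1$, then $W_z$ increases up to the root of $L$ and then decreases to $W_z(1)=1$. In this case let $\bar p$ be the first point where $W_z=1$. In both cases $L>0$ on $(0,\bar p)$, and we must prove that $s=B_1^{-1}\circ W_z$, an increasing bijection from $[0,\bar p]$ to $[0,1]$, is convex.

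Suppose it is not. Its lower convex envelope then gives an affine function $\ell\le s$ and points $p'<p''$ such that $\ell=s$ at $p'$ and $p''$, and $\ell<s$ between them. Write $\ell(p)=(p-p_0)/(p_1-p_0)$ with $p_0<p_1$. Then $0\le p_0\le p'$ and $p_1\ge\bar p$.

The function $1-B_1$ vanishes to order $m+1$ at $1$, while $1-W_z$ vanishes to order at most $m$ at $\bar p$. Hence $(1-s(p))/(\bar p-p)\to\infty$ as $p\uparrow\bar p$. Since $\ell\le s$, this forces $p''<\bar p$.

Let $h=\log W_z'-\log(B_1\circ\ell)'$. By tangency, $h(p'')=0$, and also $h(p')=0$ if $p'>0$. The function $W_z-B_1\circ\ell$ vanishes at $p'$ and $p''$ and is positive between them. So $h$ takes a positive value and later a negative value in $(p',p'')$. It follows that $h'$ takes the signs $-,+$ in this order, and the signs $+,-,+$ if $p'>0$.

On $(p',p'')$, the function $J(p)=L(p)(p_1-p)h'(p)$ has the same sign as $h'$. Differentiation gives
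\begin{equation}\label{eq:J}
J(p)=L(p_1)+(m-1)(1-p_1)\frac{L(p)}{1-p}-(k-2)\,p_0\,\frac{L(p)}{p}\cdot\frac{p_1-p}{p-p_0}.
\end{equation}
If $z>1$ and $p_1>1$, then $L(p_1)<0$ and the other two terms are nonpositive, a contradiction. In all other cases $(1-p_1)(1-z)\le0$. Since
\[
\frac{L(p)}{1-p}=(k-1)z+m(1-z)\frac p{1-p},
\]
the second term of~\eqref{eq:J} is then concave and nonincreasing. If $p'=0$, then $p_0=0$ and $J$ is nonincreasing, which excludes the signs $-,+$. If $p'>0$, note that $L(p)/p$ and $(p_1-p)/(p-p_0)$ are positive, nonincreasing and convex, so their product is convex. Thus $J$ is concave, which excludes the signs $+,-,+$.
\end{proof}

Call $G$ \emph{projective} if its columns are nonzero and pairwise nonproportional. Let $f_G(\lambda)$ be the sum of the monomials $\prod_{j\in I}\lambda_j$ over all sets $I$ indexing a basis. Murai, Nagaoka and Yazawa~\cite{MNY} proved that for projective $G$ with $k\ge2$, and more generally for simple matroids of rank at least two, the Hessian of $f_G$ has one positive and $n-1$ negative eigenvalues at every point of $\R^n_{>0}$.

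\begin{lemma}\label{lem:start}
Let $G$ be projective, let $r>k\ge2$, and let $\mu$ be a probability vector with positive entries. The Hessian of $u_{G,r}$ at $t\mu$ is negative definite for all small $t>0$.
\end{lemma}

\begin{proof}
Put $F_j=P_{G,j}(\mu)$. Conditioning on the number of successful reads gives
\begin{align*}
P_{G,r}(t\mu)&=\binom rkF_k\,t^k\left(1+m\Big(\frac{F_{k+1}}{(k+1)F_k}-1\Big)t+O(t^2)\right),\\
B(p)&=\binom rkp^k\left(1-\frac{mk}{k+1}\,p+O(p^2)\right).
\end{align*}
Taking $k$-th roots shows that $u_{G,r}(t\lambda)=tU_1(\lambda)+t^2U_2(\lambda)+\cdots$ is analytic in $(t,\lambda)$ near $(0,\mu)$. Here $U_j$ is homogeneous of degree $j$, $U_1=(k!f_G)^{1/k}$, and
\begin{equation}\label{eq:U2}
\frac{kU_2(\mu)}{U_1(\mu)}=\frac m{k+1}\left(\frac{F_{k+1}}{F_k}-k-1+kF_k^{1/k}\right).
\end{equation}

We claim that $U_2(\mu)<0$. Let $\E^*$ be expectation over $k$ draws from $\mu$ conditioned to form a basis. For $0\le j<k$, let $x_j$ be the $\mu$-mass outside the span of the first $j$ draws. Inserting one useless draw gives $F_{k+1}/F_k=1+\E^*\sum_j(1-x_j)$. Discarding all useless draws from an infinite sequence produces the ordered basis indexed by $(i_1,\dots,i_k)$ with probability $\mu_{i_1}\cdots\mu_{i_k}/\prod_jx_j$. These probabilities sum to one, so $\E^*[1/\prod_jx_j]=1/F_k$. Since $x_0=1>x_1$, the arithmetic--geometric mean inequality and Jensen's inequality yield
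\[
\frac1k\,\E^*\sum_jx_j>\E^*\Big[\prod_jx_j^{1/k}\Big]\ge F_k^{1/k}.
\]
By~\eqref{eq:U2}, this proves the claim.

The matrix $\nabla^2U_1(\mu)$ annihilates $\mu$. On the hyperplane orthogonal to $\nabla f_G(\mu)$, its quadratic form is a positive multiple of that of $\nabla^2f_G(\mu)$. This hyperplane is the orthogonal complement of $\mu$ for the latter form, which is positive at $\mu$. By~\cite{MNY}, both forms are therefore negative definite on it. Thus $\nabla^2U_1(\mu)$ is negative semidefinite with kernel $\R\mu$, while $\mu^\top\nabla^2U_2(\mu)\mu=2U_2(\mu)<0$. The lemma follows from
\[
\nabla^2u_{G,r}(t\mu)=t^{-1}\nabla^2U_1(\mu)+\nabla^2U_2(\mu)+O(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
We use induction on $k$. For $k=1$, the function $u=u_{G,r}$ is the total mass of the nonzero columns, which is linear. Let $k\ge2$. Deleting zero columns and merging proportional ones amounts to a linear map on $\lambda$, so we may assume that $G$ is projective. By continuity, it suffices to work in the interior of $\Lambda$.

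Let $G/i$ consist of the images of all $n$ columns in $\F_q^k/\langle G^i\rangle$. By induction, $u_i=u_{G/i,r-1}$ is concave. Put $w_i=e_i-\lambda\in\R^n$. For $P=P_{G,r}$ we have $\partial_iP=r(P_{G/i,r-1}-P_{G,r-1})$. Conditioning on the first read gives $P=P_{G,r-1}+\frac1r\lambda\cdot\nabla P$. Hence
\[
P_{G/i,r-1}=P+\tfrac1r\,w_i\cdot\nabla P.
\]
Since $B(p)=pB_1(p)+(1-p)B_0(p)$ and $B'=r(B_1-B_0)$, this identity says that
\begin{equation}\label{eq:link}
u_i=S(u,z_i),\qquad\text{where }z_i=u+w_i\cdot\nabla u.
\end{equation}
Write $H=\nabla^2u$. Then $\nabla z_i=Hw_i$ and $\nabla^2z_i=(w_i\cdot\nabla)H-H$. Differentiating~\eqref{eq:link} twice, we obtain, in the semidefinite order,
\begin{align*}
0\succeq\nabla^2u_i={}&S_{pp}\nabla u\nabla u^\top+S_{pz}\big(\nabla u\,w_i^\top H+Hw_i\nabla u^\top\big)+S_{zz}Hw_iw_i^\top H\\
&+S_pH+S_z\big((w_i\cdot\nabla)H-H\big).
\end{align*}
At every point where $z_i\ge0$, Lemma~\ref{lem:scalar} lets us drop the first term. This gives
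\begin{equation}\label{eq:matrix}
(w_i\cdot\nabla)H\preceq A_iH+HA_i^\top,
\end{equation}
with the continuous matrix function
\[
A_i=\frac1{2S_z}\Big((S_z-S_p)I-2S_{pz}\nabla u\,w_i^\top-S_{zz}Hw_iw_i^\top\Big).
\]

Fix a positive probability vector $\mu$ and restrict to the ray $\lambda=t\mu$. By Lemma~\ref{lem:start}, $H$ is negative definite for small $t$. Suppose that this first fails at $t^*<1$. On $[0,t^*]$, the function $t\mapsto u(t\mu)$ is concave and vanishes at $0$, so $u-\lambda\cdot\nabla u\ge0$. Also $\partial_iu\ge0$, since $P_{G/i,r-1}\ge P_{G,r-1}$. Thus all $z_i$ are nonnegative for $0<t\le t^*$.

We average~\eqref{eq:matrix} with weights $\mu_i$. Since $\sum_i\mu_iw_i=(1-t)\mu$, we get
\[
\frac{dH}{dt}\preceq AH+HA^\top,\qquad A=\frac1{1-t}\sum_i\mu_iA_i.
\]
Choose $0<t_0<t^*$ and solve $Y'=-YA$ with $Y(t_0)=I$. The matrix $Y$ is invertible and $(YHY^\top)'\preceq0$. Hence $H$ is negative definite at $t^*$, a contradiction. These rays cover the interior of $\Lambda$, so $u$ is concave.
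\end{proof}

\subsection{Proof of the classification}

Removing about $a$ reads by random failures adds noise of order only $\sqrt a$. This is why Proposition~\ref{prop:concave} controls fluctuations on every diverging scale $a$, however small it is compared with $k$.

\begin{proof}[Proof of Theorem~\ref{thm:full}, Part 1]
Let $F$ be the distribution function of $X$. We omit the index $\nu$. Passing to a subsequence, assume that either $k\to\infty$ or $k$ is constant. Let $\Psi=\Phi$ in the first case. In the second, let $\Psi$ be the Gamma distribution function of shape $k$.

Take continuity points $x_1<x_2<x_3$ of $F$ with $F(x_1)>0$, and write $x_2=(1-\theta)x_1+\theta x_3$. Put
\[
r=\lfloor b+x_3a\rfloor,\qquad t_j=1-(x_3-x_j)a/r .
\]
Since $\tau(G)\ge k$ and $F(x_1)>0$, eventually $k\le b+x_1a$. Thus $r-k\ge(x_3-x_1)a-1\to\infty$, and $t_j\in[0,1]$.

Let $\mu$ be the uniform vector. Then $P_{G,r}(t_j\mu)=\PP[\tau(G)\le N_j]$, where $N_j\sim\Bin(r,t_j)$ is independent of $\tau(G)$. The variable $N_j$ has mean $b+x_ja+O(1)$ and variance at most $(x_3-x_j)a=o(a^2)$. Consequently $P_{G,r}(t_j\mu)\to F(x_j)$.

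After an increasing affine change of variable, the Beta law $B_{r,k}$ converges to $\Psi$, and so do its quantiles. As $t_2=(1-\theta)t_1+\theta t_3$, Proposition~\ref{prop:concave} gives
\[
\Psi^{-1}(F(x_2))\ge(1-\theta)\Psi^{-1}(F(x_1))+\theta\,\Psi^{-1}(F(x_3)),
\]
with $\Psi^{-1}(1)=\infty$. Let $x_0=\inf\{x:F(x)>0\}$. If $F$ took the value $1$, this inequality would force $F=1$ on $(x_0,\infty)$, and $X$ would be constant. So $F<1$, and by right continuity $\Psi^{-1}\circ F$ is concave on $(x_0,\infty)$. Finally, $\Phi^{-1}\circ\Psi$ is increasing and concave; for Gamma laws this is a classical result of van Zwet~\cite{vZ}. Hence $\Phi^{-1}\circ F$ is concave on $(x_0,\infty)$, as required.
\end{proof}

For the converse, we use random columns in nested subspaces, as in expanding window codes~\cite{EWF}. Decoding then requires several counts to exceed their thresholds. The difficulty is to make these counts share one Gaussian fluctuation while growing at different speeds. We achieve this with highly repeated strands, which contribute growth but almost no variance.

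\begin{proof}[Proof of Theorem~\ref{thm:full}, Part 2]
Every convex nondecreasing function is a pointwise limit of functions
\[
f(z)=\max_{0\le j\le L}(\alpha_jz+\beta_j),\qquad\alpha_0>\dots>\alpha_L>0.
\]
By a diagonal argument, it suffices to treat $X=f(Z)$ for such an $f$. Put
\[
c=\log\frac1{1-R},\quad\sigma=\sqrt{R(1-R)},\quad\rho_j=\frac{e^{-c}\alpha_0}{\alpha_j},\quad\kappa=\frac{\sigma e^c}{\alpha_0}.
\]
Then $e^{-c}=\rho_0<\dots<\rho_L$ and $\sigma=\kappa\rho_j\alpha_j$ for all $j$.

Let $N\to\infty$ and $h=\lceil\log\log N\rceil$. The matrix has blocks $0,\dots,L+1$. Block $j$ consists of $N_j$ labeled vectors, each repeated $h_j$ times, where
\[
(N_j,h_j)=\begin{cases}(N,1)&\text{if }j=0,\\
\big(\lceil(\rho_j-\rho_{j-1})Ne^{ch}/h\rceil,\ h\big)&\text{if }1\le j\le L,\\
(N^2,1)&\text{if }j=L+1.\end{cases}
\]
Its length is $n=\sum_jh_jN_j\sim N^2$. Set $d_j=N_j(1-e^{-ch_j})$, $k_{-1}=0$, and
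\[
k_j=\lfloor d_0+\dots+d_j+\kappa\rho_j\beta_j\sqrt N\rfloor\quad(0\le j\le L),\qquad k=k_{L+1}=\lfloor RN^2-N^{7/4}\rfloor.
\]
These integers are increasing in $j$ for large $N$, and $k/n\to R$. Choose the vectors of block $j$ independently and uniformly among the vectors of $\F_q^k$ whose first $k_{j-1}$ entries vanish.

Let each column be read at the times of an independent Poisson process of rate one. Let $D_j(t)$ count the labeled vectors of block $j$ seen by time $t$. These counts are independent, with $D_j(t)\sim\Bin(N_j,1-e^{-h_jt})$. Define the surpluses
\[
E_j(t)=D_0(t)+\dots+D_j(t)-k_j .
\]
Let $T$ be the first time the reads span $\F_q^k$, and $T^*$ the first time all surpluses are nonnegative. Only blocks $0,\dots,j$ have nonzero entries among the first $k_j$ coordinates, so $T\ge T^*$.

Conversely, condition on which labels have been seen by time $t$. A vector whose last nonzero entry has index in $(k_{j-1},k_j]$ is orthogonal to all the reads with probability $q^{-D_0(t)-\dots-D_j(t)}$. There are fewer than $q^{k_j}$ such vectors. Hence
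\begin{equation}\label{eq:union}
\PP[T>t\mid D_0(t),\dots,D_{L+1}(t)]\le\sum_{j=0}^{L+1}q^{-E_j(t)}.
\end{equation}

Now fix $x$ and take $t=c+\kappa x/\sqrt N$. The central limit theorem gives $(D_0(t)-d_0)/\sqrt N\Rightarrow\kappa\rho_0x-\sigma Z$. For $1\le j\le L$, the variance of $D_j(t)$ is $O(N/h)=o(N)$, so $(D_j(t)-d_j)/\sqrt N\to\kappa(\rho_j-\rho_{j-1})x$ in probability. Therefore, jointly for $0\le j\le L$,
\[
E_j(t)/\sqrt N\Rightarrow\kappa\rho_j\,(x-\alpha_jZ-\beta_j).
\]
Also $E_{L+1}(t)/N^{7/4}\to1$ in probability. Together with~\eqref{eq:union}, this shows that both $\sqrt N(T^*-c)/\kappa$ and $\sqrt N(T-c)/\kappa$ converge in distribution to $f(Z)$.

Since $T\ge T^*$, it follows that $\E\min\{1,\sqrt N(T-T^*)\}\to0$. By averaging, the same holds for some deterministic choice of the vectors for each $N$. The resulting matrices $G$ have rank $k$ for large $N$, since otherwise $T=\infty$. As $T^*$ does not depend on the vectors, $\sqrt N(T-c)/\kappa\Rightarrow f(Z)$ for these matrices too.

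Finally, by Doob's inequality, the number of reads up to time $t$ differs from $nt$ by $O(\sqrt n)$ in probability, uniformly for $t\le2c$. Since $\sqrt n=o(n/\sqrt N)$, we conclude that
\[
\frac{\tau(G)-cn}{\kappa n/\sqrt N}\Rightarrow f(Z).\qedhere
\]
\end{proof}

\section{Finite length and higher moments}\label{sec:finite}

In this section, we give a form of the classification that applies to a single code, and then show that three moments suffice to certify asymptotic normality. Write
\[
F_r=\PP[\tau(G)\le r],\qquad\Delta_r=F_r-F_{r-1}.
\]

\begin{lemma}\label{lem:three}
Let $r>k$ and $F_r<1$. Put $B=B_{r,k}$ and $p=B^{-1}(F_r)$. Then
\begin{equation}\label{eq:three}
\Delta_r\le\frac{pB'(p)}r\le\frac1{\sqrt{r-k}},\qquad
\Delta_r-\Delta_{r-1}\le\frac r{r-1}\,\frac{B''(p)}{B'(p)^2}\,\Delta_r^2.
\end{equation}
In particular, $F_rF_{r-2}\le F_{r-1}^2$.
\end{lemma}

\begin{proof}
For uniform $\mu$, let $P(t)=P_{G,r}(t\mu)=\E[F_{\Bin(r,t)}]$ and $u(t)=B^{-1}(P(t))$. We have $P'(1)=r\Delta_r$ and $P''(1)=r(r-1)(\Delta_r-\Delta_{r-1})$. Since $u$ is concave and $u(0)=0$, we have $u'(1)\le u(1)=p$ and $u''(1)\le0$. The chain rule now gives the first and last inequalities in~\eqref{eq:three}. For the middle one, Stirling's formula gives
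\[
\frac{pB'(p)}r=\frac kr\binom rkp^k(1-p)^{r-k}\le\frac kr\sqrt{\frac r{2\pi k(r-k)}}.
\]
Finally, with $T_j=\PP[\Bin(r-2,p)\ge k-j]$, we have
\[
\frac{B'(p)^2}{r^2}-\frac{B(p)B''(p)}{r(r-1)}=T_1^2-T_0T_2\ge0,
\]
because binomial tails are log-concave. Thus $\Delta_r-\Delta_{r-1}\le\Delta_r^2/F_r$, which is the last claim.
\end{proof}

\begin{theorem}[Finite length]\label{thm:finite}
There is an absolute constant $C$ with the following property. For every generator matrix $G\in\F_q^{k\times n}$ there is a convex Gaussian image $X$ such that
\[
\sup_{x\in\R}\big|\PP[\tau(G)\le x]-\PP[X\le x]\big|\le C\,\frac{\sqrt n}k .
\]
Moreover, $\max_r\Delta_r\le C\sqrt n/k$. If $G$ generates an MDS code with $k\le n/2$ and $\sqrt n/k\le1/(4C)$, then the supremum is at least $\sqrt n/(32k)$ for every convex Gaussian image $X$.
\end{theorem}

\begin{proof}
Put $\varepsilon=\sqrt n/k$. For the upper bounds we may assume that $\varepsilon$ is smaller than a suitable absolute constant. All implied constants are absolute. Note that $k\ge\varepsilon^{-2}$. In particular $k\ge2$, so $F_r$ is strictly increasing and less than $1$ for $r\ge k$.

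\smallskip\noindent\textbf{Step 1: the atoms are small.}
For $1\le j<k$, the read following the appearance of the $j$-th distinct column index is a repetition with probability $j/n$. These events are independent, and their number is at most $\tau(G)-k$. Their expected number is at least $\varepsilon^{-2}/4$, so Chernoff's bound gives
\[
\PP[\tau(G)-k\le\varepsilon^{-2}/8]\le\exp(-\varepsilon^{-2}/32).
\]
With~\eqref{eq:three}, this proves $\max_r\Delta_r=O(\varepsilon)$.

Let $v_r=\Phi^{-1}(F_r)$ and $V=\log(1/\varepsilon)$, and let $I$ be the interval of integers $r$ with $|v_r|\le V$. Every $r\in I$ satisfies $r-k\ge\varepsilon^{-2}/8$. Since $\Phi(-V)\le\varepsilon$ and the atoms are $O(\varepsilon)$, we have $F_r=O(\varepsilon)$ at the first point of $I$ and $1-F_r=O(\varepsilon)$ at the last.

\smallskip\noindent\textbf{Step 2: comparison with the Gaussian.}
Fix $r\in I$ and write $v=v_r$ and $B=B_{r,k}$. Put $p_0=(k-1)/(r-1)$ and $s=\sqrt{p_0(1-p_0)/(r-1)}$. The rescaled Beta density $\beta(x)=sB'(p_0+sx)$ is log-concave. Since $s/p_0\le(k-1)^{-1/2}$ and $s/(1-p_0)\le(r-k)^{-1/2}$, for $|x|\le2V$ we have
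\[
(\log\beta)'(x)=\frac{-x}{(1+sx/p_0)(1-sx/(1-p_0))}=-x+O(\varepsilon x^2).
\]
Put $\omega(x)=\varepsilon(1+|x|^3)$. Integration gives $\beta(x)=\beta(0)e^{-x^2/2}(1+O(\omega(x)))$ in this range. By log-concavity, the mass outside it is $O(\beta(0)e^{-2V^2})$. As the total mass is one, $\beta(x)=\varphi(x)(1+O(\omega(x)))$ for $|x|\le2V$.

Integrating again, for $0\le x\le V+1$ the masses of $(x,\infty)$ and $(-\infty,-x)$ are both $\Phi(-x)(1+O(\omega(x)))$. Hence the point $x$ with $B(p_0+sx)=\Phi(v)$ satisfies $x=v+O(\omega(v)/(1+|v|))$. At this point,
\[
\beta(x)=\varphi(v)(1+O(\omega(v))),\qquad(\log\beta)'(x)=-v+O(\omega(v)),
\]
and $(p_0+sx)/(rs)\le2(r-k)^{-1/2}$. Put $d=\Delta_r/\varphi(v)$ and $w=\varepsilon(1+v^4)$. Then~\eqref{eq:three} gives $d=O(\varepsilon)$ and, for an absolute constant $C_1$,
\begin{equation}\label{eq:local}
F_{r-2}\le F_r+\varphi(v)\big(-2d+(-v+C_1w)d^2\big).
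\end{equation}

\smallskip\noindent\textbf{Step 3: a small correction makes $v_r$ concave.}
For $\eta=O(\varepsilon)$, Taylor's formula gives
\[
\Phi^{-1}(F_r+\varphi(v)\eta)=v+\eta+\tfrac12v\eta^2+O((1+v^2)|\eta|^3).
\]
Let $y_1=v_{r-1}$, and let $y_2$ be the image under $\Phi^{-1}$ of the right-hand side of~\eqref{eq:local}. Then $v_{r-2}\le y_2$. The terms $vd^2$ cancel in the second difference, and we obtain
\[
y_j=v-jd\,(1+O(\varepsilon V)),\qquad|y_2-2y_1+v|\le C_2wd^2
\]
with an absolute constant $C_2>0$.

Define $\psi(y)=y-2C_2\varepsilon(y^2+y^6)$. On $[-V-1,V+1]$ we have $1/2\le\psi'\le2$. Moreover, $\psi''(v)\le-4C_2w$, and $\psi'''=O(w)$ within distance one of $v$. For small $\varepsilon$, expansion at $v$ yields
\[
\psi(y_2)-2\psi(y_1)+\psi(v)\le2C_2wd^2-3C_2wd^2+O(wd^3)\le0.
\]
If $r-2\in I$, then $\psi(v_{r-2})\le\psi(y_2)$. Thus $r\mapsto\psi(v_r)$ is concave and strictly increasing on $I$.

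Interpolate this sequence linearly and extend its first and last segments. This gives a concave increasing bijection $g:\R\to\R$, so $X=g^{-1}(Z)$ is a convex Gaussian image. For $r\in I$,
\[
|\PP[X\le r]-F_r|=|\Phi(\psi(v_r))-\Phi(v_r)|=O\big(\varepsilon(1+v_r^6)\varphi(v_r)\big)=O(\varepsilon).
\]
By Step 1 and monotonicity, the bound extends to all real arguments.

\smallskip\noindent\textbf{Step 4: optimality.}
For an MDS code, $\tau(G)$ is a sum of independent geometric variables with success probabilities $1-j/n$, $0\le j<k$. If $k\le n/2$, its variance is at most $2\varepsilon^{-2}$. By Chebyshev's inequality, some set of at most $4/\varepsilon+1$ integers carries mass at least $1/2$. Each atom is at most $C\varepsilon\le1/4$, so at least two atoms have mass at least $\varepsilon/16$. The distribution function of a convex Gaussian image is continuous at one of these two points. The supremum is therefore at least $\varepsilon/32$.
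\end{proof}

\begin{remark}
If $n_\nu=o(k_\nu^2)$, the bound on the atoms shows that $(\tau(G_\nu)-b_\nu)/a_\nu$, with $a_\nu>0$, can converge only if $a_\nu\to\infty$. In particular, for codes of positive limiting rate, Theorem~\ref{thm:full} needs no assumption on the size of the scale.
\end{remark}

The next result is analogous to the fourth moment theorem of Nualart and Peccati~\cite{NP}, with the third moment in place of the fourth.

\begin{theorem}[Third moment]\label{thm:third}
Let $G_\nu$ be generator matrices with $\sigma_\nu^2=\operatorname{Var}[\tau(G_\nu)]\to\infty$, and put $X_\nu=(\tau(G_\nu)-\E[\tau(G_\nu)])/\sigma_\nu$. Then $\liminf_\nu\E[X_\nu^3]\ge0$. If $\E[X_\nu^3]\to0$, then $X_\nu\Rightarrow Z$.
\end{theorem}

\begin{proof}
We first recall the crossing argument for skewness; compare~\cite{vZ}. Let $X=f(Z)$ be a convex Gaussian image with mean $0$, variance $1$ and $\E|X|^3<\infty$, and suppose that $f$ is not the identity. The set $J=\{z:f(z)<z\}$ is a nonempty open interval. Choose a polynomial $\pi$ of degree at most two that is negative on $J$ and nonnegative elsewhere. The function $f$ is nondecreasing and fixes the finite endpoints of $J$. Hence $\int_z^{f(z)}\pi(y)\,dy$ is nonnegative for all $z$, and positive on $J$. Its expectation at $z=Z$ equals $\pi_2\E[X^3]/3$, where $\pi_2$ is the quadratic coefficient of $\pi$. If $J$ were unbounded, we could choose $\pi_2=0$, a contradiction. So $J$ is bounded, $\pi_2>0$, and $\E[X^3]>0$.

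Now take any subsequence with $\limsup\E[X_\nu^3]\le0$. Let $r_1=\lfloor\E\tau-2\sigma\rfloor$ and $r_2=\lceil\E\tau+2\sigma\rceil$. Chebyshev's inequality gives $F_{r_1}\le1/4$ and $F_{r_2}\ge3/4$. By the log-concavity in Lemma~\ref{lem:three}, $F_{r_1-j(r_2-r_1)}\le3^{-j}$ for all integers $j\ge0$. Thus the negative parts of the $X_\nu$ have uniformly exponential tails, and so $\E|X_\nu|^3$ is bounded.

Along a further subsequence, $X_\nu\Rightarrow X$, where $X$ has mean $0$ and variance $1$. Fatou's lemma for the positive parts gives $\E[X^3]\le\liminf\E[X_\nu^3]\le0$. By Theorem~\ref{thm:full} and the first paragraph, $X$ is standard Gaussian, and hence $\E[X_\nu^3]\to0$ along this subsequence. Both claims follow.
\end{proof}

\section{Limit laws of recovery balanced codes}\label{sec:access}

In this section, we show that random access times have none of the rigidity found above. A code is \emph{transitive} if its permutation automorphism group is transitive on the coordinates. Such codes are recovery balanced~\cite{GBRY}. For a systematic generator matrix of a transitive code, the variables $\tau_1(G),\dots,\tau_k(G)$ have a common distribution, with mean exactly $k$.

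\begin{theorem}[Limit laws of random access]\label{thm:access}
Let $q$ be a prime power and let $X$ be any real random variable. There are systematic generator matrices $G_\nu$ of transitive codes over $\F_q$, with rates tending to zero, and numbers $a_\nu\to\infty$ and $b_\nu$, such that the common distribution of their random access times satisfies
\[
\frac{\tau_i(G_\nu)-b_\nu}{a_\nu}\Rightarrow X.
\]
If $X$ is bounded, the codes can be chosen so that all moments converge to those of $X$.
\end{theorem}

We use a generalized concatenation~\cite{BZ}, with inner codes taken from the polar transform~\cite{Ari} and outer BCH codes. The outer codes become decodable one after another at prescribed times. Each one releases a small fraction of the strands, and we arrange these fractions to approximate the law of $X$.

As before, let each coordinate be read at the times of an independent Poisson process of rate one. For a transitive code $\mathcal C$ of length $n$, let $T_{\mathcal C}$ be the time at which a given coordinate is determined by those read. The rank of the columns read increases at a rate equal to the number of undetermined coordinates. This gives the well-known area identity
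\begin{equation}\label{eq:area}
\E[\text{rank at time }t]=n\int_0^t\PP[T_{\mathcal C}>y]\,dy,\qquad\E[T_{\mathcal C}]=\frac{\dim\mathcal C}n.
\end{equation}

\subsection{Outer and inner codes}

The following lemma is the argument of Kudekar et al.~\cite{KKMPSU} for BCH codes. We include it in the form that we need.

\begin{lemma}\label{lem:outer}
For $M=q^\ell$ and $R\in(0,1)$, there are linear codes $O(R)$ over $\F_q$, indexed by $\F_M$ and invariant under translations, with $O(R)\subseteq O(R')$ whenever $R\le R'$. As $\ell\to\infty$, the rate of $O(R)$ tends to $R$. If each coordinate is revealed independently with a fixed probability $p>R$, then the whole codeword is determined with probability tending to one.
\end{lemma}

\begin{proof}
Consider the codes defined by $\sum_{y\in\F_M}c_yy^j=0$ for $0\le j<\delta$. They are nested, invariant under all invertible affine maps of $\F_M$, and have minimum distance greater than $\delta$. Each equation lowers the dimension by at most $\ell$. Let $O(R)$ be the first of them with rate at most $R$. Its rate tends to $R$, and $\delta\ge(1-R)M/\ell$.

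Let $\theta(p)$ be the probability that coordinate $0$ is determined by the other revealed coordinates. By~\eqref{eq:area}, $\int_0^1(1-\theta(y))\,dy\le R$. Hence $\theta(p')\ge1-R/p'>0$ for fixed $p'\in(R,p)$. The event defining $\theta$ is monotone and invariant under a transitive group on $M-1$ variables. By the theorem of Friedgut and Kalai~\cite{FK}, the probability of such an event rises from $\eta$ to $1-\eta$ within an interval of length $O(\log(1/\eta)/\log M)$. Taking $\eta=\ell^{-2}$ gives $1-\theta(p)\le\ell^{-2}$ for large $\ell$.

Thus the expected number of undetermined coordinates is at most $M/\ell^2$. If there is one, there are more than $\delta$. By Markov's inequality, this has probability at most $1/((1-R)\ell)$.
\end{proof}

For the inner codes, let $N=2^s$. List the monomials $\prod_{i\in I}x_i$, for $I\subseteq\{1,\dots,s\}$, as $g_1,\dots,g_N$ in increasing order of $\sum_{i\in I}2^i$. Regard them as functions $\{0,1\}^s\to\F_q$, and put $A_d=\langle g_1,\dots,g_d\rangle$. The substitution $x_i\mapsto1-x_i$ either fixes $g_d$ or sends it to $g_d/x_i-g_d$. Hence each $A_d$ is a transitive code of length $N$. Put
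\[
h_d(t)=\PP[T_{A_d}>t],\qquad\text{so that}\qquad0=h_0(t)\le h_1(t)\le\dots\le h_N(t)=e^{-t}.
\]
Call a set of coordinates \emph{$d$-good} if no word of $A_d\setminus A_{d-1}$ vanishes on it. Let $\pi_d(t)$ be the probability that the set read by time $t$ is $d$-good. This is a nontrivial monotone event, so $\pi_d$ increases strictly from $0$ to $1$.

\begin{lemma}\label{lem:inner}
For $t>0$ and $1\le d\le N$, the following hold.
\begin{enumerate}
\item $\pi_d(t)=N\int_0^t(h_d(y)-h_{d-1}(y))\,dy$.
\item If $g_{d'}$ divides $g_d$, then $\pi_d(t)\le\pi_{d'}(t)$.
\item $|h_d'(t)|\le\sqrt{N/t}$ and $h_d(t)-h_{d-1}(t)\le1/\sqrt{Nt}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The restrictions of $A_d$ and $A_{d-1}$ to a set differ in dimension by one if the set is $d$-good, and by zero otherwise. So Part 1 follows from~\eqref{eq:area}.

For Part 2, it suffices to take $g_d=x_ig_{d'}$. Suppose that a function with leading monomial $g_{d'}$ vanishes on a set. Multiplying it by $x_i$ and using $x_i^2=x_i$ gives a function with leading monomial $g_d$ that vanishes on the same set.

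For Part 3, let $K$ be the number of reads by time $t$, a Poisson variable of mean $Nt$. If an event $\mathcal E$ depends only on the set read, the derivative of its probability is $\E[\mathbf 1_{\mathcal E}(K-Nt)]/t$. By the Cauchy--Schwarz inequality, this has absolute value at most $\sqrt{N/t}$. Apply this to $h_d$ and $\pi_d$, and use Part 1.
\end{proof}

\subsection{The concatenated code}

\begin{proposition}\label{prop:concat}
Fix $N=2^s$ and times $t_1\ge\dots\ge t_N>0$. Let $d(t)$ be the number of indices $j$ with $t_j>t$, and let $T$ be a random variable with $\PP[T>t]=h_{d(t)}(t)$ for $t\ge0$. There are transitive codes over $\F_q$ of length $NM$, with $M=q^\ell\to\infty$, whose systematic generator matrices satisfy $\tau_i(G)/(NM)\Rightarrow T$, with convergence of all moments.
\end{proposition}

\begin{proof}
Put $R_d=\pi_d(t_d)$. On the coordinate set $\F_M\times\{0,1\}^s$, define
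\[
\mathcal C=\Big\{(y,x)\mapsto\sum_{d=1}^No_d(y)g_d(x)\ :\ o_d\in O(R_d)\Big\}.
\]
If $g_{d'}$ divides $g_d$, then $t_d\le t_{d'}$, and Lemma~\ref{lem:inner} gives $R_d\le R_{d'}$. Thus $O(R_d)\subseteq O(R_{d'})$. It follows that $\mathcal C$ is invariant under each substitution $x_i\mapsto1-x_i$. It is also invariant under translations of $y$, so it is transitive.

Fix $t>0$ different from all $t_j$, and write $d=d(t)$. For $j>d$, let $Y_j$ be the set of $y$ for which the coordinates read in the row $\{y\}\times\{0,1\}^s$ form a $j$-good set. It contains each $y$ independently with probability $\pi_j(t)>R_j$. By Lemma~\ref{lem:outer} and a union bound, with probability tending to one there is no $j>d$ for which a nonzero word of $O(R_j)$ vanishes on $Y_j$.

On this event, consider a word of $\mathcal C$ that vanishes on all coordinates read. Its component $o_N$ vanishes on $Y_N$, so $o_N=0$ if $N>d$. Continuing downwards gives $o_j=0$ for all $j>d$. Every row of the word therefore lies in $A_d$. Consequently
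\begin{equation}\label{eq:dom}
\limsup_{M\to\infty}\PP[T_{\mathcal C}>t]\le h_d(t)=\PP[T>t].
\end{equation}
On the other hand,~\eqref{eq:area} and Lemma~\ref{lem:inner} give
\[
\E[T_{\mathcal C}]\to\frac1N\sum_{d=1}^NR_d=\sum_{d=1}^N\int_0^{t_d}(h_d(t)-h_{d-1}(t))\,dt=\E[T].
\]
Reads in disjoint time intervals are independent, so $\PP[T_{\mathcal C}>jt]\le\PP[T_{\mathcal C}>t]^j$. For $t>t_1$, this and~\eqref{eq:dom} give uniformly exponential tails. Every subsequential limit of $T_{\mathcal C}$ thus has the same mean as $T$, and is stochastically at most $T$ by~\eqref{eq:dom}. Hence $T_{\mathcal C}\Rightarrow T$.

For systematic $G$, the vector $e_i$ is a column, and $\tau_i(G)$ is the number of reads up to the time this coordinate is determined. The law of large numbers gives $\tau_i(G)/(NM)\Rightarrow T$. The bound $\PP[\tau_i(G)>jr]\le\PP[\tau_i(G)>r]^j$ gives convergence of all moments.
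\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:access}]
Assume first that $|X|\le D$, and let $Q(p)=\inf\{x:\PP[X\le x]\ge p\}$. For large $s$, put $N=2^s$ and
\[
\xi_d=Q\big(1-h_d(s/N)\big),\qquad t_d=\frac{s+\xi_d}N\qquad(1\le d\le N).
\]
These times are positive and nonincreasing. Let $T$ be as in Proposition~\ref{prop:concat}, and put $X_s=NT-s$.

Fix $x\in\R$ and let $d=d((s+x)/N)$. We have $\xi_j>x$ exactly when $h_j(s/N)<\PP[X>x]$. So $d$ is the last index with this property, or $0$ if there is none. By Lemma~\ref{lem:inner}, the values $h_j(s/N)$ increase from $0$ to $e^{-s/N}$ in steps of at most $s^{-1/2}$. The same lemma bounds $h_d'$, and we obtain
\[
\PP[X_s>x]=h_d\Big(\frac{s+x}N\Big)=h_d\Big(\frac sN\Big)+O_x(s^{-1/2})=\PP[X>x]+O_x(s^{-1/2}).
\]
Thus $X_s\Rightarrow X$. Moreover, $-s\le X_s\le D$. Since $\PP[T>t]=e^{-t}$ for $0\le t<t_N$, we also have $\PP[X_s<-D]\le s2^{-s}$. Hence all moments of $X_s$ converge to those of $X$.

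For fixed $s$, Proposition~\ref{prop:concat} gives $(\tau_i(G)-sM)/M\Rightarrow X_s$ as $M\to\infty$, together with all moments. The rate tends to $\E[T]\le(s+D)2^{-s}$. Letting $M$ grow fast enough with $s$ proves the theorem for bounded $X$. The general case follows by truncating $X$ and a further diagonal argument.
\end{proof}

\begin{remark}
The vanishing rate cannot be avoided in general. For a systematic transitive code, $1-(1-1/n)^r\le\PP[\tau_i(G)\le r]\le r/k$. If $k/n$ stays bounded away from zero and $k\to\infty$, then so do the probabilities of $\tau_i(G)\le k/4$ and of $\tau_i(G)>k/2$. Tightness of $(\tau_i(G)-b)/a$ then forces $k=O(a)$ and $b=O(a)$. Since $\tau_i(G)\ge0$, every limit is bounded below.
\end{remark}

\subsection{Comparisons}

Table~\ref{tab:laws} compares Theorems~\ref{thm:full} and~\ref{thm:access}. If $f(Z)$ is a symmetric convex Gaussian image, then $f(z)+f(-z)$ is constant, so $f$ is affine. Thus the Gaussian is the only symmetric nonconstant limit of full recovery on a diverging scale. The uniform, logistic and Laplace laws are excluded, although their distribution functions are log-concave.

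\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|}
\hline
Law & Limit of $\tau(G)$ & Limit of $\tau_i(G)$, $G$ recovery balanced\\ \hline
Gaussian & yes & yes\\ \hline
Gumbel, Gamma, log-normal & yes & yes\\ \hline
$\max(Z,0)$, $\max(Z,2Z)$ & yes & yes\\ \hline
Uniform, logistic, Laplace & no & yes\\ \hline
Any law with two or more atoms & no & yes\\ \hline
\end{tabular}
\caption{Possible limit laws on a diverging scale.\label{tab:laws}}
\end{table}

The two variables also differ in what their moments reveal. For full recovery, Theorem~\ref{thm:third} certifies a Gaussian limit from three moments. For random access, Theorem~\ref{thm:access} shows that any closed condition on finitely many standardized moments that holds for all recovery balanced codes holds for all bounded nonconstant random variables.

We have not classified the lattice limits that occur on bounded scales, which require $n$ to be at least of order $k^2$. We also do not know whether $r\mapsto\Phi^{-1}(\PP[\tau(G)\le r])$ is exactly concave for every code.

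\end{document}
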